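\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Suff}{\mathrm{Suff}}
\newcommand{\KL}{\mathsf{D}_{\mathrm{KL}}}
\newcommand{\Ren}{\mathsf{D}_{2}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\risk}{\overline{\mathsf{R}}_K}
\newcommand{\erisk}{\widehat{\mathsf{R}}_K}
\newcommand{\zo}{z^{(1)}}
\newcommand{\zt}{z^{(2)}}
\newcommand{\ereg}{\epsilon_{\mathcal{G}}}
\newcommand{\ecls}{\epsilon^{\mathsf{cls}}_{\mathcal{G}}}
\newcommand{\defn}{\coloneqq}

\title{A Short Proof of the Sufficiency Bound for Contrastive Learning\\ via Two Identities}
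\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Mei proved that the empirical minimizer of the SimCLR loss is an approximate sufficient statistic: its information loss is at most $1+C/K$ times the sum of an approximation error and an $O(n^{-1/2})$ generalization error, where $K$ is the batch size and $n$ the sample size. Their proof combines a comparison inequality imported from the theory of CLIP with two bounded-difference computations. We give a shorter proof of the full theorem, including the comparison inequality. The comparison follows from the chain rule for KL divergence and one conditional expectation, for all $K\ge2$ at once. The concentration follows from a formula for the effect of deleting one pair from a batch. We quote only the inequalities of McDiarmid and Dudley, both of which the original proof also uses. We also give short derivations of the accompanying downstream guarantees, in a form that is linear in the sufficiency.
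\end{abstract}

\section{Introduction}

Contrastive methods such as SimCLR~\cite{CKNH20} train an encoder on unlabeled data. Each sample is randomly transformed twice, and the encoder must match the two resulting views among the $K$ candidates in a batch. A basic statistical question is how much information an encoder trained in this way throws away.

Lin and Mei~\cite{LM25} answered this question using the approximate sufficient statistics of Oko, Lin, Cai and Mei~\cite{OLCM25}. Their main theorem \cite[Theorem~1]{LM25} bounds the information loss of the empirical risk minimizer (ERM). Two features make it delicate. The cost of a finite batch is multiplicative, so a well-specified ERM is consistent even for $K=2$. The generalization error does not depend on $K$, so the bound is useful even when all samples lie in one batch.

We keep their division of the proof into a population step and a concentration step, and simplify both.
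\begin{itemize}
\item[(1)] For the population step, \cite{LM25} invokes Proposition~1 of~\cite{OLCM25}. We prove the required inequality in three displays (Lemma~\ref{lm:compare}). There is no limit $K\to\infty$, no differentiation of the risk, and no separate treatment of small batches.
\item[(2)] For the concentration step, \cite{LM25} replaces one pair by another and estimates four terms, the last being a four-point difference of log-partition functions. We delete the pair instead. The change in the loss is then explicit, and one derivative bound replaces all four estimates (Lemma~\ref{lm:delete}).
\end{itemize}
The complete argument is shorter than the concentration step of~\cite{LM25} alone, and its constants are explicit.

Section~\ref{sec:related} discusses earlier work and the ideas we borrow. Section~\ref{sec:suff} recalls the measure of sufficiency. The main theorem is stated in Section~\ref{sec:erm} and the downstream guarantees in Section~\ref{sec:down}. All proofs are in Appendix~\ref{sec:proofs}.

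\section{Related work}\label{sec:related}

\paragraph{InfoNCE with a finite batch.}
The reading of the InfoNCE loss as a cross-entropy for the position of the positive sample goes back to~\cite{OLV18,MC18}. It is developed in~\cite{RYXW25}, which works with the mixture law of the shuffled candidates and writes excess risks of related losses as Bregman divergences. Our first identity is the ordinary KL chain rule for this experiment. Additive bounds on the distance to the infinite-batch risk were obtained at rate $K^{-1/2}$ in~\cite{WI20} and at rate $K^{-1}$ in~\cite{Whi26}; see also~\cite{LWYY26}. Such bounds leave a positive remainder at fixed $K$, so they do not give Theorem~\ref{thm:main}. The multiplicative inequality is due to~\cite{OLCM25}, through an analysis based on Taylor expansion (see the discussion in~\cite{LWYY26}).

\paragraph{Concentration of the SimCLR loss.}
Bounded differences for the SimCLR loss were established in~\cite{vEG24}. We take from~\cite{LM25} the plan of applying bounded differences to increments and then chaining. Comparison with a function that omits one variable is a standard device~\cite{BLM13}, and differentiation is used in~\cite{Whi26} to obtain continuity bounds for InfoNCE with independent tuples.

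\paragraph{Multi-view redundancy.}
Our downstream arguments are applications of known ideas. The regression predictor first estimates the target from the second view and then averages, as in~\cite{TKH21}. The information inequality used for classification is that of \cite[Proposition~B.2]{FDF20}. The total variation bound for classification condenses the resampling argument of~\cite{LM25}.

\medskip
What we believe to be new are the proofs of Lemmas~\ref{lm:compare} and~\ref{lm:delete}.

\section{Approximate sufficient statistics}\label{sec:suff}

Let $x$ be a random element of $\cX$, and let $g^{(1)},g^{(2)}:\cX\to\cX$ be i.i.d.\ random transformations independent of $x$. The views $\zo=g^{(1)}(x)$ and $\zt=g^{(2)}(x)$ are exchangeable. We write $\mu$ for their common law, and $\P(\cdot\mid W)$ for the conditional law of $\zt$ given a random variable $W$.

\begin{definition}[KL-sufficiency \cite{OLCM25,LM25}]
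The sufficiency of an encoder $f:\cX\to\R^p$ is
\[
\Suff(f)\defn\E\Big[\KL\big(\P(\cdot\mid\zo)\,\big\|\,\P(\cdot\mid f(\zo))\big)\Big]
=I\big(\zo;\zt\mid f(\zo)\big).
\]
\end{definition}

This is the quantity $\Suff_{\mathsf{kl}}(f)$ of~\cite{LM25}. It equals the information loss $I(\zo;\zt)-I(f(\zo);\zt)$ whenever the first term is finite. For the downstream results, let $T_f\in[0,1]$ be the total variation distance between the two conditional laws in the definition. The inequalities of Pinsker and Jensen give
\begin{equation}\label{eq:pinsker}
\E[T_f^2]\le \Suff(f)/2,\qquad \E[T_f^2]\le\E[T_f]\le\sqrt{\Suff(f)/2}.
\end{equation}

\section{Statistical properties of the SimCLR encoder}\label{sec:main}

We first bound the sufficiency of the trained encoder, and then turn sufficiency into downstream risk bounds.

\subsection{Setup and the ERM estimator}\label{sec:erm}

Fix a class $\cF$ of encoders and a link function $\tau:\R\to\R$. The score of $f\in\cF$ and the optimal score are
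\[
\sS_f(z,w)\defn\tau(\langle f(z),f(w)\rangle),\qquad
\sS_\star(z,w)\defn\log\frac{\P(z,w)}{\P(z)\P(w)},
\]
where the ratio is the density of $(\zo,\zt)$ with respect to $\mu\otimes\mu$. Both scores are symmetric. For $A\in\R^{K\times K}$, define the row softmax and its loss by
\[
\pi_{jk}(A)\defn\frac{e^{A_{jk}}}{\sum_{l=1}^K e^{A_{jl}}},\qquad
L(A)\defn-\sum_{j=1}^K\log\pi_{jj}(A).
\]
The data are $n=n_1K$ i.i.d.\ pairs of views $(\zo_{bj},\zt_{bj})$, arranged in batches $b\in[n_1]$ of size $K\ge2$.\footnote{The condition $K\ge2$ is implicit in \cite[Theorem~1]{LM25} and explicit in its proof. For $K=1$ the loss is identically zero.} For a score $\sS$, let $A^b_{jk}\defn\sS(\zo_{bj},\zt_{bk})$. The empirical and population SimCLR risks are
\begin{equation}\label{eq:risk}
\erisk(\sS)\defn\frac1{2n}\sum_{b=1}^{n_1}\Big[L(A^b)+L\big((A^b)^\top\big)\Big],
\qquad \risk(\sS)\defn\E[\erisk(\sS)].
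\end{equation}
Let $\widehat f$ minimize $\erisk(\sS_f)$ over $f\in\cF$. Write $\|f\|_{2,\infty}\defn\sup_z\|f(z)\|_2$ and $\|\sS\|_\infty\defn\sup_{z,w}|\sS(z,w)|$, where views range over the support of $\mu$. Let $\cN(u)$ be the $u$-covering number of $\cF$ in $\|\cdot\|_{2,\infty}$. The assumptions are those of~\cite{LM25}.

\begin{assumption}[Bounded score]\label{ass:score}
For some $B\ge1$, we have $\|\sS_\star\|_\infty\le\log B$ and $\|\sS_f\|_\infty\le\log B$ for every $f\in\cF$.
\end{assumption}

\begin{assumption}[Bi-Lipschitz link]\label{ass:link}
The link $\tau$ has an inverse, both $\tau$ and $\tau^{-1}$ are $B_\tau$-Lipschitz, and $|\tau(0)|\le B_\tau$.
\end{assumption}

\begin{theorem}[Sufficiency of the ERM; Theorem~1 of~\cite{LM25}]\label{thm:main}
Under Assumptions~\ref{ass:score} and~\ref{ass:link}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Suff(\widehat f)\le\Big(1+\frac{4B^7}{K}\Big)\cdot\big[\textup{generalization error}+\textup{approximation error}\big],
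\]
where
\begin{align*}
\textup{generalization error}&\defn\frac{256B^3}{\sqrt n}\Big[\sqrt{\log(1/\delta)}+B_\tau^2\int_0^{2(\log B+B_\tau)}\sqrt{\log\cN(u)}\,du\Big],\\
\textup{approximation error}&\defn\inf_{f\in\cF}\risk(\sS_f)-\risk(\sS_\star).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{sec:pf_main}. The original statement has an unspecified constant $C$, polynomial in $B$, in place of $4B^7$ and $256B^3$. It therefore holds with $C=256B^7$.

\paragraph{Why is the cost of a finite batch multiplicative?}
Hide the positive view at a random position among $K-1$ independent views. The KL error of a score then splits into an error about the shuffled candidates and an error about the position given the candidates. The second part is the excess risk. The first part compares two averages of $K$ terms, so it is $O(V/K)$, where $V$ is the mean squared error of the fitted density ratio. The excess risk is at least a constant times $V$, because averaging out the negatives recovers a fraction $1-1/K$ of the error at the positive view. Hence the first part is $O(1/K)$ times the second.

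\subsection{Using the encoder for downstream tasks}\label{sec:down}

The next two results hold for any encoder $f$, without Assumptions~\ref{ass:score} and~\ref{ass:link}.

\paragraph{Regression.}
For a target $h_\star:\cX\to\R$, the augmentation error is $\ereg\defn\E[(h_\star(\zo)-h_\star(x))^2]$.

\begin{theorem}[Downstream regression]\label{thm:reg}
If $|\E[h_\star(x)\mid\zo]|\le B_h$ almost surely, then some measurable $\sh:\R^p\to\R$ satisfies
\[
\E\big[(\sh(f(\zo))-h_\star(x))^2\big]\le8B_h^2\,\E[T_f^2]+8\ereg .
\]
If $\zo$ and $x$ have the same law, then also $\E[(\sh(f(x))-h_\star(x))^2]\le8B_h^2\,\E[T_f^2]+18\ereg$.
\end{theorem}

\paragraph{Classification.}
Let $y$ be a label with finitely many values, with $(x,y)$ independent of the transformations. Write $p_x$ and $p_z$ for the law of $y$ given the sample and given one view, respectively. With $\Ren(p\|q)\defn\log\sum_kp_k^2/q_k$, the augmentation error is $\ecls\defn\E[\Ren(p_x\|p_{\zo})+\Ren(p_{\zo}\|p_x)]$.

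\begin{theorem}[Downstream classification]\label{thm:cls}
Let $\sh(u)$ be the law of $y$ given $f(\zo)=u$. Then
\[
\E\big[\KL(p_x\,\|\,\sh(f(\zo)))\big]\le\Suff(f)+2\ecls .
\]
If all entries of $p_{\zo}$ are at least $e^{-B_y}$ almost surely, the left side is also at most $B_y\,\E[T_f]+2\ecls$.
\end{theorem}

The proofs are in Appendices~\ref{sec:pf_reg} and~\ref{sec:pf_cls}. By Eq.~\eqref{eq:pinsker}, these results imply the bounds of order $\sqrt{\Suff(f)}$ in \cite[Theorems~2 and~3]{LM25}, as well as bounds linear in $\Suff(f)$. They also imply the extension to other divergences in \cite[Proposition~5]{LM25}, whose hypothesis is a bound on $\E[T_f]$.

\section{Conclusion}

The sufficiency bound for SimCLR rests on two identities: the chain rule for a shuffled batch and the formula for deleting a pair. Elementary estimates on these identities, followed by McDiarmid's and Dudley's inequalities, give the whole theorem. We have not optimized the powers of $B$, and it would be interesting to find the sharp ones.

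\appendix

\section{Proofs in Section~\ref{sec:main}}\label{sec:proofs}

We use two textbook inequalities, in the following forms.
\begin{itemize}
\item \textbf{McDiarmid} \cite[Corollary~2.21 and its proof]{Wai19}. Let $F$ be a function of $n$ independent variables that changes by at most $c/n$ when any one of them is replaced. Then $\E e^{\lambda(F-\E F)}\le e^{\lambda^2c^2/(8n)}$ for all $\lambda\in\R$. Hence $F\le\E F+c\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.
\item \textbf{Dudley} \cite[Theorem~5.22]{Wai19}. Let $(X_t)$ be a centered separable process on a pseudometric space with distance $\rho$, diameter at most $R$, and covering numbers $N(u)$. If $\E e^{\lambda(X_t-X_{t'})}\le e^{\lambda^2\sigma^2\rho(t,t')^2/2}$ for all $\lambda,t,t'$, then $\E\sup_{t,t'}(X_t-X_{t'})\le32\sigma\int_0^R\sqrt{\log N(u)}\,du$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf_main}

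We state two lemmas, deduce the theorem, and then prove the lemmas. Both require only Assumption~\ref{ass:score}.

\begin{lemma}[Excess risk controls sufficiency]\label{lm:compare}
Every $f\in\cF$ satisfies $\Suff(f)\le(1+4B^7/K)\,[\risk(\sS_f)-\risk(\sS_\star)]$.
\end{lemma}

\begin{lemma}[Influence of one pair]\label{lm:delete}
For $f,f'\in\cF$, replacing one of the $n$ pairs changes $\erisk(\sS_f)-\erisk(\sS_{f'})$ by at most $8B^2\|\sS_f-\sS_{f'}\|_\infty/n$.
\end{lemma}

Let $X_f\defn\erisk(\sS_f)-\risk(\sS_f)$ and $Z\defn\sup_{f,f'\in\cF}(X_f-X_{f'})$. Since $\widehat f$ minimizes the empirical risk, $\risk(\sS_{\widehat f})-\risk(\sS_f)\le X_f-X_{\widehat f}\le Z$ for every $f\in\cF$. By Lemma~\ref{lm:compare}, it suffices to show that $Z$ is at most the generalization error with probability at least $1-\delta$. We may assume that the entropy integral is finite. Then $\cF$ is totally bounded, and the continuous process $(X_f)$ is separable.

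Put $M\defn\log B+B_\tau$. Assumption~\ref{ass:link} forces $B_\tau\ge1$, so $M\le BB_\tau$. It also gives $\|f(z)\|_2^2\le B_\tau|\sS_f(z,z)-\tau(0)|\le M^2$. Thus $\cF$ has diameter at most $2M$, and
\[
\|\sS_f-\sS_{f'}\|_\infty\le2MB_\tau\|f-f'\|_{2,\infty}\le2BB_\tau^2\|f-f'\|_{2,\infty}.
\]
By Lemma~\ref{lm:delete} and McDiarmid's inequality, $(X_f)$ satisfies Dudley's hypothesis with $\sigma=8B^3B_\tau^2/\sqrt n$. Since $\|\sS_f-\sS_{f'}\|_\infty\le2\log B\le 2B$, the same lemma shows that replacing one pair changes $Z$ by at most $16B^3/n$. Therefore, with probability at least $1-\delta$,
\[
Z\le\E Z+16B^3\sqrt{\frac{\log(1/\delta)}{2n}}
\le\frac{256B^3}{\sqrt n}\Big[B_\tau^2\int_0^{2M}\sqrt{\log\cN(u)}\,du+\sqrt{\log(1/\delta)}\Big],
\]
which proves the theorem.

\begin{proof}[Proof of Lemma~\ref{lm:compare}]
Fix a first view $z$, and consider the two probability densities with respect to $\mu$
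\[
r(w)\defn e^{\sS_\star(z,w)}\in[B^{-1},B],\qquad
s(w)\defn\frac{e^{\sS_f(z,w)}}{\int e^{\sS_f(z,\cdot)}\,d\mu}\in[B^{-2},B^2].
\]
Draw $w_1,\dots,w_K$ i.i.d.\ from $\mu$. Write $r_j=r(w_j)$ and $s_j=s(w_j)$, and let $\bar r,\bar s$ be their averages over $j\in[K]$. All of these variables have mean one. Exchangeability gives $\E[r_1\log(\bar r/\bar s)]=\E[\bar r\log(\bar r/\bar s)]$, and hence the chain rule
\begin{equation}\label{eq:chain}
\underbrace{\E\Big[r_1\log\frac{r_1}{s_1}\Big]}_{D(z)}
=\underbrace{\E\Big[r_1\log\frac{r_1\bar s}{s_1\bar r}\Big]}_{\Delta(z)}
+\underbrace{\E\Big[\bar r\log\frac{\bar r}{\bar s}\Big]}_{G(z)}.
\end{equation}

We compare both terms on the right with $V\defn\E[(r_1-s_1)^2]$. The function $\phi(a,b)\defn a\log(a/b)-a+b$ equals $(a-b)^2/(2\xi)$ for some $\xi$ between $a$ and $b$, because $(a\log a)''=1/a$. Thus
\begin{equation}\label{eq:upper}
G(z)=\E[\phi(\bar r,\bar s)]\le\frac{B^2}{2}\,\E[(\bar r-\bar s)^2]=\frac{B^2V}{2K}.
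\end{equation}
Exchangeability also gives $\E[s_1\bar r/\bar s]=\E[\bar r]=\E[r_1]$, so
\begin{equation}\label{eq:lower}
\Delta(z)=\E\Big[\frac{\phi(r_1\bar s,s_1\bar r)}{\bar s}\Big]
\overset{(i)}{\ge}\frac{\E[(r_1\bar s-s_1\bar r)^2]}{2B^5}
\overset{(ii)}{\ge}\frac{(1-1/K)^2\,V}{2B^5}\ge\frac{V}{8B^5}.
\end{equation}
Step~(i) uses $r_1\bar s,\,s_1\bar r\le B^3$ and $\bar s\le B^2$. Step~(ii) is Jensen's inequality: given $w_1$, the variable $r_1\bar s-s_1\bar r=K^{-1}\sum_{j\ge2}(r_1s_j-s_1r_j)$ has mean $(1-1/K)(r_1-s_1)$. Eqs.~\eqref{eq:chain}--\eqref{eq:lower} yield $D(z)\le(1+4B^7/K)\,\Delta(z)$.

Now average over $z\sim\mu$. Given that the first pair of a batch has first view $z$, the $K$ second views have density $r_1$ with respect to $\mu^{\otimes K}$. The probability $\pi_{11}$ equals $s_1/(K\bar s)$ for the score $\sS_f$ and $r_1/(K\bar r)$ for the score $\sS_\star$. So $\Delta(z)$ is the conditional excess loss of the first row. By symmetry, all rows and columns in Eq.~\eqref{eq:risk} have the same expected loss, and hence $\E[\Delta(z)]=\risk(\sS_f)-\risk(\sS_\star)$. Finally, $r\mu=\P(\cdot\mid z)$, while $s$ depends on $z$ only through $f(z)$. Therefore
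\[
\E[D(z)]=\Suff(f)+\E\big[\KL\big(\P(\cdot\mid f(z))\,\|\,s\mu\big)\big]\ge\Suff(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:delete}]
The $i$th pair of a batch enters the score matrix $A$ only through row $i$ and column $i$. Let $A^{-i}$ be $A$ with this row and column deleted. For $j\ne i$, the deletion turns $\pi_{jj}$ into $\pi_{jj}/(1-\pi_{ji})$. Hence
\begin{equation}\label{eq:delete}
\Psi(A)\defn L(A)-L(A^{-i})=-\log\pi_{ii}-\sum_{j\ne i}\log(1-\pi_{ji}).
\end{equation}
Let $A$ lie in the cube $[-\log B,\log B]^{K\times K}$, and let $H$ be a direction with entries in $[-d,d]$. Then $|\partial_H\log\pi_{jk}|=|H_{jk}-\sum_l\pi_{jl}H_{jl}|\le2d$, and $\pi_{ji}/(1-\pi_{ji})=e^{A_{ji}}/\sum_{l\ne i}e^{A_{jl}}\le B^2/(K-1)$. It follows that
\[
|\partial_H\Psi(A)|\le2d\,\Big(1+\sum_{j\ne i}\frac{\pi_{ji}}{1-\pi_{ji}}\Big)\le4B^2d.
\]
Integrate along the segment joining the score matrices $A,A'$ of $f,f'$, with $d=\|\sS_f-\sS_{f'}\|_\infty$. This shows that $L(A)-L(A')$ is within $4B^2d$ of $L(A^{-i})-L((A')^{-i})$, which does not involve pair $i$. Replacing that pair therefore changes $L(A)-L(A')$ by at most $8B^2d$. The same holds for the transposes, and the other batches are unaffected. The claim follows from Eq.~\eqref{eq:risk}.
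\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}\label{sec:pf_reg}

Let $U\defn f(\zo)$, $m(z)\defn\E[h_\star(x)\mid\zo=z]$, and $\sh(U)\defn\E[m(\zt)\mid U]$. Then
\[
\sh(U)-h_\star(x)=\big(\sh(U)-\E[m(\zt)\mid\zo]\big)+\E\big[m(\zt)-h_\star(x)\mid\zo\big]+\big(m(\zo)-h_\star(x)\big).
\]
The first term is at most $2B_hT_f$ in absolute value. Each of the other two has $L^2$ norm at most $\sqrt{\ereg}$, because $m$ is the best predictor of $h_\star(x)$ from either view and conditional expectation contracts $L^2$. Thus
\[
\|\sh(U)-h_\star(x)\|_{L^2}\le2B_h\|T_f\|_{L^2}+2\sqrt{\ereg}.
\]
If $\zo$ and $x$ have the same law, then $\|\sh(f(x))-h_\star(x)\|_{L^2}=\|\sh(U)-h_\star(\zo)\|_{L^2}$, which is larger by at most $\sqrt{\ereg}$. Squaring and using $(a+b)^2\le2a^2+2b^2$ gives both claims. \qed

\subsection{Proof of Theorem~\ref{thm:cls}}\label{sec:pf_cls}

Let $U\defn f(\zo)$, and write $H$ for Shannon entropy. Since $y$ is independent of the views given $x$, and $\KL\le\Ren$, we have
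\[
\eta\defn H(y\mid\zo)-H(y\mid x)=\E[\KL(p_x\|p_{\zo})]\le\E[\Ren(p_x\|p_{\zo})]\le\ecls .
\]
The risk of $\sh$ equals $H(y\mid U)-H(y\mid x)=\eta+I(y;\zo\mid U)$, so it remains to bound the last term.

\paragraph{Proof of the first bound.}
By the chain rule,
\[
I(y;\zo\mid U)\le I(\zt;\zo\mid U)+I(y;\zo\mid\zt,U)\le\Suff(f)+\eta,
\]
where the last step uses $H(y\mid\zt,U)\le H(y\mid\zt)$ and $H(y\mid\zo,\zt)\ge H(y\mid x)$.

\paragraph{Proof of the second bound.}
Given $\zo$, draw $z'$ from $\P(\cdot\mid U)$. The distribution $\sh(U)=\E[p_{\zo}\mid U,z']$ minimizes $q\mapsto\E[\KL(p_{\zo}\|q)\mid U,z']$. Hence
\[
I(y;\zo\mid U)=\E[\KL(p_{\zo}\|\sh(U))]\le\E[\KL(p_{\zo}\|p_{z'})]\le\E[\KL(p_{\zo}\|p_{\zt})]+B_y\,\E[T_f].
\]
The last step holds because the divergence lies in $[0,B_y]$, and the laws of $z'$ and $\zt$ given $\zo$ are at total variation distance $T_f$. We may assume $\ecls<\infty$, so that $p_x$ is almost surely positive. For positive probability vectors $a,b,c$, Jensen's inequality gives
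\[
\KL(a\|c)-2\KL(a\|b)=\sum_ka_k\log\frac{b_k^2}{a_kc_k}\le\Ren(b\|c).
\]
Taking $(a,b,c)=(p_{\zo},p_x,p_{\zt})$ yields $\eta+\E[\KL(p_{\zo}\|p_{\zt})]\le2\ecls$, which completes the proof. \qed

\end{document}
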